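# Why refitting helps: conditional independence testing at the detection rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized covariance measure (GCM) test and the distilled conditional randomization test (dCRT), with both regressions fit in sample, control Type-I error when the product of the two estimation errors is $o(n^{-1/2})$. In simulations they are far better calibrated with the post-lasso than with the lasso, although these estimators share a worst-case rate. We ask what refitting buys. We show that after suitable model selection and least squares refitting, the estimation rates in the product condition can be replaced by signal detection rates, which may be polynomially smaller. Conversely, every valid and efficient test yields a signal detector, and a fixed convex penalty leaves a bias as large as the estimation error. For group-sparse and sparse additive models these results give exact thresholds. With $s$ additive components of Sobolev smoothness one and $p=n^{\gamma}$ covariates, $\gamma>1$, a valid and efficient test exists if and only if $s=o(n^{3/10}(\log n)^{-2/5})$. The refitted GCM test attains this threshold, whereas its convex-penalized counterpart requires $s=o(n^{1/6})$.

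## 1 Introduction

### 1.1 In-sample double regression and the product-rate condition

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. from a law $\mathcal L_n$, with $X_i,Y_i$ real and $Z_i$ of any dimension. We wish to test
$$H_0:\ X_i\perp\!\!\!\perp Y_i\mid Z_i$$
at level $\alpha$. The GCM test (Shah and Peters, 2020) and the dCRT both regress $X$ and $Y$ on $Z$ and correlate the residuals. Niu et al. (2022) proved that the two tests are asymptotically equivalent when both regressions are fit in sample, and optimal against partially linear alternatives. Their guarantees rest on the condition
$$E_xE_y=o_p(n^{-1/2}),\tag{PR}$$
where $E_x,E_y$ are the root mean squared errors of the two fits.

The same authors found that refitting the lasso by least squares greatly reduces the Type-I error of both tests, and attributed this to reduced bias. Condition (PR) does not capture the effect, since refitting gains at most a logarithm in the usual error bounds (Belloni and Chernozhukov, 2013). This leads to our question: *does refitting change the condition for validity, and if so, what is the right condition?*

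### 1.2 Our contributions

1. **After refitting, the tests are doubly robust at the detection rate.** Selecting a $D$-dimensional model from $e^L$ candidates adds $D+L$ to the total squared estimation error. We show that it adds only $\sqrt{DL}+L$ to the quantity governing validity, and give a selection rule that optimizes this quantity (Section 2). The covariates are arbitrary, and the noise may be heteroscedastic or discrete.

2. **Detection is necessary.** Over any function class, a valid and efficient test yields a detector for regression functions of size $n^{-1/4}$ (Section 3).

3. **Shrinkage cannot substitute for refitting.** For Lipschitz learners, which include least squares with any fixed convex penalty, validity is decided by the inner product of the two biases. We bound these biases from below (Section 4).

4. **The gap is polynomial, and the thresholds are exact.** For group-sparse and sparse additive models, the refitted tests are valid and efficient whenever any test is. Lipschitz learners stop at the threshold of (PR). A polynomial-time selection rule loses only a factor $\log n$ (Section 5).

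### 1.3 Related work

Products of estimation errors underlie double machine learning (Chernozhukov et al., 2018) and doubly robust conditional independence tests such as those of Li and Liu (2023) and Zhang et al. (2024). They cannot be improved without structural information (Balakrishnan et al., 2023). In sparse linear models it can suffice that one of the two functions is estimable faster than $n^{-1/4}$ (Javanmard and Montanari, 2018; Bradic et al., 2019). When both lie in the same class, this is again the threshold of (PR). Cai and Guo (2017) give lower bounds under sparsity, and Wüthrich and Zhu (2023) document the omitted variable bias that survives refitting.

In low-dimensional smoothness classes, undersmoothed linear estimators go beyond (PR) (Donald and Newey, 1994; Newey and Robins, 2018; McClean et al., 2024), down to the smoothness threshold of Robins et al. (2009). For one prespecified model, our Theorem 1 is this classical argument. Its new content is the product bound under arbitrary data-driven selection.

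The closest idea is due to Laurent and Massart (2000). They estimate a quadratic functional in Gaussian noise of known variance by model selection, with a penalty of the form $D+C(\sqrt{DL}+L)$. We borrow that penalty, and combine it with the variance weights of Hartley et al. (1969) and Cattaneo et al. (2018). The detection rates themselves are known (Baraud et al., 2003; Gayraud and Ingster, 2012; Kotekal and Gao, 2024). Our bound for Lipschitz learners is related to the large-signal bias of convex estimators studied by Bellec (2018). To our knowledge, neither the thresholds of Section 5 nor the separation between refitting and shrinkage has been established for conditional independence testing.

### 1.4 Notation, definitions, and preliminaries

**Notation.** We identify a function of the covariates with its vector of values at $Z_1,\dots,Z_n$. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\circ$, and $z=\Phi^{-1}(1-\alpha)$. Constants $c,C$ may change between lines. Write
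$$X=\mu_x+\varepsilon,\qquad Y=\mu_y+\xi,$$
where $\mu_x,\mu_y$ are the conditional means given $Z$. Under the null we assume throughout:

> **(N)** Given $Z$, the $2n$ variables $\varepsilon_i,\xi_i$ are independent and centered, with sub-Gaussian norm at most $K$ and variance at least $1/K$.

**The two tests.** The fit $\hat\mu_x$ is computed from $(X,Z)$, and $\hat\mu_y$ from $(Y,Z)$. Put $e_x=\hat\mu_x-\mu_x$ and $R_x=X-\hat\mu_x$, and likewise for $y$. The GCM test rejects when
$$T_n=\frac{\langle R_x,R_y\rangle}{\sqrt n\,\hat S_n}>z,$$
where $\hat S_n^2$ is the empirical variance of the entries of $R_x\circ R_y$. The dCRT with fitted law $N(\hat\mu_{x,i},R_{x,i}^2)$ and infinitely many resamples is the same test with an uncentered $\hat S_n^2$. All results apply to both.

The oracle statistic is
$$G_n=\frac{\langle\varepsilon,\xi\rangle}{\sqrt n\,\sigma_n},\qquad \sigma_n^2=\frac1n\sum_i\mathrm{Var}(\varepsilon_i\mid Z)\mathrm{Var}(\xi_i\mid Z).$$
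Under (N) it tends to $N(0,1)$ by Lyapunov's theorem. We call the fits *consistent* if
$$\|e_x\|^2+\|e_y\|^2+\|e_x\circ e_y\|^2=o_p(n).\tag{C}$$

**Lemma 1.** *Under (N) and (C),*
$$T_n=G_n+(1+o_p(1))\frac{\langle e_x,e_y\rangle}{\sqrt n\,\sigma_n}+o_p(1).$$

This expansion is essentially that of Shah and Peters (2020). Condition (PR) comes from applying Cauchy–Schwarz to $\langle e_x,e_y\rangle$.

**Validity and efficiency.** Fix a law for the covariates and a function class $\mathcal F_n$ containing $0$. Let $\mathcal L(\mu_x,\mu_y,h)$ be the model
$$X=\mu_x+\varepsilon,\qquad Y=\mu_y+hn^{-1/2}\varepsilon+\xi',\qquad \varepsilon,\xi'\sim N(0,I_n)\text{ independent}.$$
Abbreviate the null law $\mathcal L(\mu,\mu,0)$ to $\mathcal L_\mu$.

A test is *valid* if its largest rejection probability over $h=0$ and $\mu_x,\mu_y\in\mathcal F_n$ is at most $\alpha+o(1)$. It is *efficient* if, for each $h>0$, its power tends to $1-\Phi(z-h)$ uniformly over $\mu_x,\mu_y\in\mathcal F_n$. This is the Neyman–Pearson bound for known means, and the power in Theorem 3 of Niu et al. (2022). If
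$$T_n=G_n+o_p(1)\tag{1}$$
along every sequence of nulls, the test is valid, and by contiguity it is efficient.

## 2 Refitted tests are doubly robust at the detection rate

### 2.1 A product bound for any selection rule

Let $\{V_m\}$ be a finite family of subspaces of $\mathbb R^n$, which may depend on $Z$. Let $P_m$ be the orthogonal projection onto $V_m$ and $D_m$ its rank. Choose weights $L_m\ge1$ with
$$\sum_m e^{-L_m}\le\delta_n\to0,\qquad\text{and set}\qquad w_m=\sqrt{D_mL_m}+L_m .$$
A *refitted* estimator is $\hat\mu_x=P_{\hat m}X$, where $\hat m$ is any function of $(X,Z)$. The post-lasso is an example. Write $D_x,L_x,w_x$ for the values at the selected model, and $a_x=\|(I-P_{\hat m})\mu_x\|$ for the size of the omitted signal. Define the same quantities for $Y$, whose family and weights may differ.

**Theorem 1.** *Assume (N), and let both estimators be refitted. With probability at least $1-C\delta_n$,*
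$$|\langle e_x,e_y\rangle|+\|e_x\circ e_y\|\le C\sqrt{(a_x^2+w_x)(a_y^2+w_y)},\tag{2}$$
*and $\|e_x\|^2\le C(a_x^2+D_x+L_x)$, and likewise for $y$. Here $C$ depends only on $K$. Hence (1) holds if $a^2+D+L=o_p(n)$ for both fits and*
$$(a_x^2+w_x)(a_y^2+w_y)=o_p(n).\tag{DR}$$

Cauchy–Schwarz would give (2) with $D+L$ in place of $w$. The quantity $w$ is the squared signal strength at which a chi-square test on $D$ degrees of freedom has power, after a Bonferroni correction over $e^L$ models. Thus (DR) is (PR) with detection rates in place of estimation rates.

The weights enter only the analysis, so they may depend on the truth. Centering them at the true support charges the post-lasso only for its mistakes.

**Corollary 1.** *Assume (N), and let $\mu_x,\mu_y$ each be linear in at most $s$ of $p\to\infty$ covariates. Suppose that, with probability tending to one, each lasso selects all relevant covariates and at most $k$ others. Then the post-lasso satisfies (1) provided*
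$$(k+1)\log p\,\{s+(k+1)\log p\}=o(n).$$

With accurate selection, the post-lasso therefore tolerates nearly linear sparsity. Even under perfect selection, (PR) would require $s=o(\sqrt n)$.

### 2.2 A selection rule attaining the detection rate

Uniform guarantees need a rule that makes $a^2+w$ small without any assumption on signal strength. Cross-validation and Mallows' $C_p$ target $a^2+D$ instead.

Call a model *admissible* if $\max_i(P_m)_{ii}\le1/12$, and include the zero subspace in the family. For an admissible model, put $M_m=I-P_m$ and let $\omega_m\in\mathbb R^n$ solve $(M_m\circ M_m)\omega_m=\mathbf 1$. Select
$$\hat m\in\arg\min_{m\text{ admissible}}\Big\{\sum_i\omega_{m,i}(M_mX)_i^2+\kappa w_m\Big\}.\tag{3}$$
When all leverages are equal, $\omega_{m,i}=n/(n-D_m)$. The first term is then the adjusted $R^2$ criterion, which charges half as much per dimension as $C_p$.

**Theorem 2.** *Assume (N), and let $\kappa\ge C_0K^2$ be fixed, where $C_0$ is an absolute constant. Then $\omega_m$ exists for every admissible $m$, and with probability at least $1-C\delta_n$,*
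$$a_x^2+\kappa w_x\le5\rho^2(\mu_x),\qquad\text{where}\quad\rho^2(\mu)=\min_{m\text{ admissible}}\{\|M_m\mu\|^2+\kappa w_m\}.$$

Combining the two theorems gives our main sufficient condition.

**Corollary 2.** *Assume (N), and use (3) for both regressions, with $\kappa$ as in Theorem 2 and $\max_mD_m=o(n)$. If $\rho^2(\mu_x)$ and $\rho^2(\mu_y)$ are $o_p(n)$, and $\rho(\mu_x)\rho(\mu_y)=o_p(\sqrt n)$, then (1) holds.*

## 3 Every valid and efficient test is a signal detector

An efficient test must agree with the unadjusted test $\phi_n^0=\mathbb 1\{\langle X,Y\rangle>z\sqrt n\}$ when there is no confounding. A valid test must sometimes disagree with it when there is. The disagreement therefore detects the confounder.

**Theorem 3.** *Let $\phi_n$ be valid over an arbitrary class $\mathcal F_n\ni0$. Suppose its power against $\mathcal L(0,0,h)$ tends to $1-\Phi(z-h)$ for one $h>0$. Then $\chi_n=|\phi_n-\phi^0_n|$ satisfies $\mathbb E_{\mathcal L_0}\chi_n\to0$. Moreover, for every $\eta>0$ and every sequence $\mu_n\in\mathcal F_n$ with $\mathbb P(\|\mu_n\|^2\ge\eta\sqrt n)\to1$,*
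$$\liminf_n\mathbb E_{\mathcal L_{\mu_n}}\chi_n\ge1-\Phi(z-\eta)-\alpha>0 .$$

## 4 Lipschitz learners do not reach the detection rate

A learner is *$\ell$-Lipschitz* if, for each $Z$, the map $\mathcal A:X\mapsto\hat\mu_x$ is $\ell$-Lipschitz on $\mathbb R^n$. We keep $\ell\ge1$ fixed. Least squares with a convex penalty not depending on $X$ is a proximal map, and so is 1-Lipschitz. This covers the lasso, the group lasso, the elastic net and kernel ridge regression.

**Proposition 1.** *Under $\mathcal L(\mu_x,\mu_y,0)$, suppose both learners are $\ell$-Lipschitz and satisfy (C). Let $b_x=\mathbb E[e_x\mid Z]$ and $b_y=\mathbb E[e_y\mid Z]$. Then*
$$T_n=G_n+(1+o_p(1))\,\langle b_x,b_y\rangle/\sqrt n+o_p(1).$$

Only bias matters here, so one might try to reach the detection rate by undersmoothing. The next result shows that this fails when the candidate models are spread throughout $\mathbb R^n$.

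Consider $J$ maps from the covariate space to $\mathbb R^D$, with $D\to\infty$. Let $\Psi_1,\dots,\Psi_J$ be their $n\times D$ design matrices, and $\Pi_1,\dots,\Pi_J$ the projections onto the column spaces. Put $\tau=1/(12\ell)$. Independently of $Z$ and of each other, draw $\iota$ uniformly from $\{1,\dots,J\}$ and $\theta\sim N(0,\tau^2I_D/n)$.

**Theorem 4.** *Let one $\ell$-Lipschitz learner be used for both regressions, satisfying (C) along every sequence $\mathcal L_{\mu_n}$ with $\mu_n\in\mathcal F_n$. Assume that:*

1. *the function $\Psi_\iota\theta$ belongs to $\mathcal F_n$ with probability tending to one;*
2. *the eigenvalues of $\Psi_\iota^\top\Psi_\iota/n$ lie in $[1/2,2]$ with probability tending to one;*
3. *$\|J^{-1}\sum_j\Pi_j\|_{\rm op}=O_p(D/n)$.*

*Then*
$$\sup_{\mu\in\mathcal F_n}\mathbb P_{\mathcal L_\mu}(T_n>z)\ge1-\Phi\Big(z-\frac{\tau^2D}{9\sqrt n}\Big)-o(1).$$

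A consistent learner must nearly ignore pure noise in most of the $J$ subspaces. A random signal of norm about $\tau\sqrt D$ leaves the data within about $\tau^2\sqrt D$ of a pure noise vector. A Lipschitz learner cannot react enough to so small a change, whereas a selection rule can.

## 5 Exact thresholds for group-sparse and sparse additive models

### 5.1 Threshold result

Let the covariates consist of $p$ independent blocks, with $n\le p^{1-c_*}$ for a fixed $c_*\in(0,1)$. Let $\mathcal F_n$ consist of the functions
$$\mu=\sum_{j\in S}\sum_k\theta_{jk}\psi_{jk},\qquad |S|\le s,$$
in one of the following two settings.

- **Group-sparse model.** Block $j$ consists of $d$ independent standard normal covariates $\psi_{j1},\dots,\psi_{jd}$, and $\sum_k\theta_{jk}^2\le1$. The case $d=1$ is the sparse linear model.
- **Sparse additive model.** Block $j$ is a variable $U_j$ uniform on $[0,1]$, $\psi_{jk}=\varphi_k(U_j)$, and $\sum_kk^{2r}\theta_{jk}^2\le1$ for a fixed $r>0$. The $\varphi_k$ are orthonormal and centered, with $\sup_u\sum_{k\le t}|\varphi_k(u)|\le C\sqrt t$ for all $t$. Periodized compactly supported wavelets qualify, and if they are smooth enough the constraint defines a Sobolev ball of order $r$.

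The parameters $s,d,p$ may vary with $n$. Define the following rates.

| Model | $\Delta^{\rm est}_n$ | $\Delta_n^{\rm det}$ |
|---|---|---|
| Group-sparse | $s(d+\log p)$ | $s(\sqrt{d\log p}+\log p)$ |
| Sparse additive | $s(n^{1/(2r+1)}+\log p)$ | $s(\{n(\log p)^{2r}\}^{1/(4r+1)}+\log p)$ |

Here $\Delta_n^{\rm est}/n$ is the familiar minimax rate of squared estimation error (Lounici et al., 2011; Raskutti et al., 2012). Thus (PR) corresponds to $\Delta_n^{\rm est}=o(\sqrt n)$.

We apply (3) to the zero subspace and the spaces
$$V_{S,t}=\mathrm{span}\{\psi_{jk}:j\in S,\ k\le t\},\qquad |S|t\le n/\log n,$$
with weights $L=3\max(|S|,1)\log p$. In the group-sparse model, $t=d$. This rule uses neither $s$ nor $r$.

**Theorem 5.** *The following hold in both models.*

**(a)** *If $\Delta_n^{\rm det}=o(\sqrt n)$, the GCM test and dCRT refitted by (3) are valid and efficient. Moreover, (1) holds for all null noise laws satisfying (N).*

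**(b)** *If some valid test has power tending to $1-\Phi(z-h)$ against $\mathcal L(0,0,h)$ for one $h>0$, then $\Delta_n^{\rm det}=o(\sqrt n)$.*

**(c)** *Let $\mathcal Q_h$ be the alternative under which $(X_i,Y_i)$ is independent of $Z_i$ and has law $N(0,I_2+hn^{-1/2}\mathbf 1\mathbf 1^\top)$. If $\Delta_n^{\rm det}/\sqrt n\to\infty$, then for each $h>0$ every valid test has power at most $\alpha+o(1)$ against $\mathcal Q_h$.*

**(d)** *Let one $\ell$-Lipschitz learner be used for both regressions, satisfying (C) along every sequence of nulls. If the resulting GCM test or dCRT is valid, then $\Delta_n^{\rm est}=o(\sqrt n)$.*

Rule (3) searches exponentially many models, but a greedy rule does almost as well. Put $d_n=d$ in the group-sparse model and $d_n=\lceil(n^2/\log p)^{1/(4r+1)}\rceil$ in the additive model, and use the first $d_n$ features of each block. Start from the empty model. In each of $R=\lceil100\log n\rceil$ rounds, add the $s$ blocks that individually reduce the residual sum of squares the most, and refit.

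**Proposition 2.** *If $\Delta_n^{\rm det}\log n=o(\sqrt n)$, the GCM test and dCRT with this greedy rule are valid and efficient.*

### 5.2 Discussion of Theorem 5

For additive models with $r=1$ and polynomial $p$, refitting raises the tolerable number of components from $n^{1/6}$ to $n^{3/10}(\log n)^{-2/5}$. For groups of size $d\ge\log p$, it gains a factor $\sqrt{d/\log p}$. Parts (b) and (c) show that no other construction, including one that fits the two regressions jointly, improves these orders. The oracle test has limiting power $1-\Phi(z-h)$ against $\mathcal Q_h$, so the loss in (c) is total.

For ordinary sparsity, $d=1$, the two rates have the same order. In that model no method improves the worst-case threshold $s\log p=o(\sqrt n)$. Refitting extends the order of tolerable sparsity only at favorable coefficient vectors, such as those in Corollary 1.

## 6 Conclusion

**Refitting changes the condition for validity.** A model that is selected and then refitted contributes $\sqrt{DL}+L$ to the product condition, while contributing $D+L$ to the estimation error. For testing, one should therefore select larger models than prediction calls for.

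**Refitted double regression is optimal in two standard high-dimensional models.** It needs no sample splitting or bias correction, and it succeeds whenever any test is valid and efficient.

**Future work.** We have matched the necessary and sufficient conditions only for the models of Section 5. Theorem 4 does not cover cross-validated penalties or two different learners. We also do not know whether the factor $\log n$ in Proposition 2 can be removed, and we have not assessed the selection rules numerically.

## Appendix A: Proofs for Sections 1 and 2

### A.1 Proofs of main results

**Proof of Lemma 1.** We have
$$\langle R_x,R_y\rangle=\langle\varepsilon,\xi\rangle-\langle\varepsilon,e_y\rangle-\langle e_x,\xi\rangle+\langle e_x,e_y\rangle .$$
Given $(Y,Z)$, both $\langle\varepsilon,e_y\rangle^2$ and $\|\varepsilon\circ e_y\|^2$ have mean at most $C\|e_y\|^2$, so both are $o_p(n)$. The same holds with $x$ and $y$ exchanged. With (C), this gives
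$$\|R_x\circ R_y-\varepsilon\circ\xi\|=o_p(\sqrt n),\qquad\langle R_x,R_y\rangle=o_p(n).$$
Chebyshev's inequality gives $\|\varepsilon\circ\xi\|^2/n=\sigma_n^2+o_p(1)$, and $\sigma_n$ is bounded above and below. Hence $\hat S_n/\sigma_n\to1$ in probability, with or without centering. ∎

**Proof of Theorem 1.** Put $N(u,v)=|\langle u,v\rangle|+\|u\circ v\|$. This is a seminorm in each argument, and $N(u,v)\le2\|u\|\|v\|$. Decompose
$$e_x=f_x-g_x,\qquad f_x=P_{\hat m}\varepsilon,\qquad g_x=(I-P_{\hat m})\mu_x,$$
and likewise $e_y$. By Lemma 2(iii), $\|f_x\|^2\le C(D_x+L_x)$ and $\|f_y\|^2\le C(D_y+L_y)$. This proves the bounds on $\|e_x\|$ and $\|e_y\|$.

Let $u$ be a function of $(Y,Z)$. The matrices $u^\top P_m$ and $\mathrm{diag}(u)P_m$ have Frobenius norm at most $\|u\|$. Lemma 2(ii), applied given $(Y,Z)$, holds simultaneously over $m$. It therefore gives
$$N(f_x,u)\le C\sqrt{L_x}\,\|u\|.$$
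Take $u=g_y$ and $u=f_y$, and then repeat with $x$ and $y$ exchanged. Outside probability $C\delta_n$ we obtain
$$N(g_x,g_y)\le2a_xa_y,\qquad N(f_x,g_y)\le C\sqrt{L_x}\,a_y,\qquad N(g_x,f_y)\le Ca_x\sqrt{L_y},$$
$$N(f_x,f_y)\le C\min\Big\{\sqrt{L_x(D_y+L_y)},\ \sqrt{L_y(D_x+L_x)}\Big\}.$$
The minimum is at most the geometric mean of its two terms, which is
$$\{L_x(D_x+L_x)\}^{1/4}\{L_y(D_y+L_y)\}^{1/4}\le\sqrt{w_xw_y}.$$
Adding the four bounds and using $L\le w$ gives (2). The last claim follows from Lemma 1. ∎

**Proof of Corollary 1.** For each regression, index the models by sets $S$ of covariates and let $S_0$ be the true support. Put $L_S=2(1+|S\triangle S_0|)\log p$. Then
$$\sum_Se^{-L_S}=p^{-2}(1+p^{-2})^p\to0.$$
With probability tending to one, the selected model has $a=0$, $D\le s+k$ and $L\le2(k+1)\log p$. The hypothesis gives $w^2=o(n)$ and $D+L=o(n)$, so Theorem 1 applies. ∎

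**Proof of Theorem 2.** Fix an admissible model, drop its index, and put $h_i=P_{ii}$. Let
$$F=I-M\circ M=2\,\mathrm{diag}(h)-P\circ P.$$
Since $\sum_jP_{ij}^2=h_i$, row $i$ of $F$ has absolute sum at most $3h_i\le1/4$. Thus $\omega=(I-F)^{-1}\mathbf 1$ exists and $\|\omega\|_\infty\le4/3$. From $\omega-\mathbf 1=F\omega$ we get $|\omega_i-1|\le4h_i\le1/3$.

The first term of (3) is $X^\top AX$ with $A=M\,\mathrm{diag}(\omega)M$. By the choice of $\omega$, $A$ has unit diagonal. Hence $\varepsilon^\top(A-I)\varepsilon$ has mean zero, whatever the noise variances. Also $A-I=M(\mathrm{diag}(\omega)-I)M-P$, so
$$\|A-I\|_{\rm op}\le1,\qquad\|A-I\|_F\le4\sqrt{D/12}+\sqrt D\le3\sqrt D.$$
With $a=\|M\mu_x\|$, we have $\frac23a^2\le\mu_x^\top A\mu_x\le\frac43a^2$ and $\|A\mu_x\|\le\frac43a$. Now
$$X^\top AX-\|\varepsilon\|^2=\mu_x^\top A\mu_x+2\langle A\mu_x,\varepsilon\rangle+\varepsilon^\top(A-I)\varepsilon .$$
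By Lemma 2, outside probability $C\delta_n$ and for all admissible models, the last two terms have total absolute value at most
$$CKa\sqrt L+CK^2w\le a^2/3+C_1K^2w.$$
Take $C_0=2C_1$. The criterion in (3), minus $\|\varepsilon\|^2$, then lies between $\frac13(a^2+\kappa w)$ and $\frac53(a^2+\kappa w)$. Comparing the selected model with the minimizer in $\rho^2(\mu_x)$ proves the claim. ∎

### A.2 Auxiliary lemma

**Lemma 2.** *Let $\varepsilon$ have independent centered entries of sub-Gaussian norm at most $K$. Let $A_m,B_m$ be fixed matrices and $P_m$ fixed projections of rank $D_m$. For an absolute constant $C$, each of the following holds for all $m$ simultaneously with probability at least $1-2\delta_n$:*

*(i) $|\varepsilon^\top A_m\varepsilon-\mathbb E\,\varepsilon^\top A_m\varepsilon|\le CK^2(\|A_m\|_F\sqrt{L_m}+\|A_m\|_{\rm op}L_m)$;*

*(ii) $\|B_m\varepsilon\|\le CK\|B_m\|_F\sqrt{L_m}$;*

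*(iii) $\|P_m\varepsilon\|^2\le CK^2(D_m+L_m)$.*

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for one $m$, (i) fails with probability at most $2e^{-L_m}$. Sum over $m$. For (ii), take $A_m=B_m^\top B_m$, whose trace, Frobenius norm and operator norm are all at most $\|B_m\|_F^2$. For (iii), take $A_m=P_m$. ∎

## Appendix B: Proofs for Sections 3 and 4

**Proof of Theorem 3.** Let $\Lambda_n$ be the likelihood ratio of $\mathcal L(0,0,h)$ to $\mathcal L_0$. Under either law,
$$\log\Lambda_n=h\langle X,Y\rangle/\sqrt n-h^2/2+o_p(1).$$
Put $t=e^{hz-h^2/2}$ and $\phi_n^*=\mathbb 1\{\Lambda_n>t\}$. This test has limiting level $\alpha$ and power $1-\Phi(z-h)$, and $\mathbb E_{\mathcal L_0}|\phi_n^*-\phi_n^0|\to0$. By the hypotheses on $\phi_n$,
$$\mathbb E_{\mathcal L_0}\big[|\phi_n^*-\phi_n|\,|\Lambda_n-t|\big]=\mathbb E_{\mathcal L(0,0,h)}[\phi_n^*-\phi_n]-t\,\mathbb E_{\mathcal L_0}[\phi_n^*-\phi_n]\le o(1).$$
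Since $\Lambda_n$ has a continuous limit law, $\mathbb E_{\mathcal L_0}|\phi_n^*-\phi_n|\to0$. This proves the first claim.

Under $\mathcal L_{\mu_n}$ we have $\langle X,Y\rangle=\langle\varepsilon,\xi\rangle+\|\mu_n\|^2+O_p(\|\mu_n\|)$. So $\phi_n^0$ rejects with probability at least $1-\Phi(z-\eta)-o(1)$, while $\phi_n$ rejects with probability at most $\alpha+o(1)$. ∎

**Proof of Proposition 1.** By the Gaussian Poincaré inequality, an $\ell$-Lipschitz function of a standard normal vector has variance at most $\ell^2$. Hence, for any function $u$ of $(Y,Z)$,
$$\langle e_x-b_x,u\rangle=O_p(\|u\|),\tag{4}$$
and symmetrically for $e_y$. Taking $u=b_x$ gives $\|b_x\|\le\|e_x\|+O_p(1)=o_p(\sqrt n)$. Therefore
$$\langle e_x,e_y\rangle-\langle b_x,b_y\rangle=\langle e_x-b_x,e_y\rangle+\langle b_x,e_y-b_y\rangle=o_p(\sqrt n).$$
Apply Lemma 1 with $\sigma_n=1$. ∎

**Proof of Theorem 4.** Draw $\mu=\Psi_\iota\theta$, and then draw the data from $\mathcal L_\mu$. Given $(Z,\iota)$, we have $X\sim N(0,\Sigma)$ with $\Sigma=I+\tau^2\Psi_\iota\Psi_\iota^\top/n$. Thus $\varepsilon'=\Sigma^{-1/2}X$ is standard normal and independent of $(Z,\iota)$.

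Consistency at $\mu=0$ gives $\|\mathcal A(\varepsilon')\|^2=o_p(n)$. Since $\iota$ is independent of $(Z,\varepsilon')$, assumption 3 yields
$$\mathbb E\big[\|\Pi_\iota\mathcal A(\varepsilon')\|^2\mid Z,\varepsilon'\big]\le O_p(D/n)\,\|\mathcal A(\varepsilon')\|^2=o_p(D).$$
On the event in assumption 2, $0\preceq\Sigma^{1/2}-I\preceq\tau^2\Pi_\iota$. So, with probability tending to one,
$$\|X-\varepsilon'\|\le\tau^2\|\Pi_\iota\varepsilon'\|\le2\tau^2\sqrt D,\qquad\|\mu\|\ge\sqrt{n/2}\,\|\theta\|\ge\tfrac23\tau\sqrt D .$$
The Lipschitz property and $\ell\tau=1/12$ now give $\|\Pi_\iota\mathcal A(X)\|\le(\tau/6+o_p(1))\sqrt D$. Since $\Pi_\iota\mu=\mu$,
$$-\langle e_x,\mu\rangle/\|\mu\|\ge\|\mu\|-\|\Pi_\iota\mathcal A(X)\|\ge(\tau/2-o_p(1))\sqrt D .$$

Given $(Z,\iota,\theta)$, the two regressions have the same bias $b$. By (4) with $u=\mu/\|\mu\|$, we get $\|b\|\ge(\tau/2-o_p(1))\sqrt D$. Proposition 1 holds along every sequence in $\mathcal F_n$, hence uniformly over $\mathcal F_n$. By assumption 1 it also holds under the present mixture. Thus
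$$T_n\ge G_n+\tau^2D/(9\sqrt n)+o_p(1)$$
with probability tending to one. The supremum over $\mathcal F_n$ is at least the rejection probability under the mixture, less $o(1)$. ∎

## Appendix C: Proofs for Section 5

In both models $\Delta_n^{\rm det}\asymp s(\sqrt{d_n\log p}+\log p)$, and we work with the latter expression.

### C.1 Proofs of main results

**Proof of Theorem 5(a).** The weights satisfy
$$\sum_me^{-L_m}\le p^{-3}+n\sum_{k\ge1}p^{-2k}\to0.$$
Given $\mu\in\mathcal F_n$, let $S_*$ be a set of $s$ blocks containing its support, and consider $V_{S_*,d_n}$. This model has $w\le C\Delta_n^{\rm det}$. Its omitted signal $a_*$ is zero in the group-sparse model. In the additive model, orthonormality gives
$$\mathbb Ea_*^2\le nsd_n^{-2r}\le s\sqrt{d_n\log p}.\tag{5}$$

The hypothesis implies $sd_n=o(n/\log n)$, so the model belongs to the family. By Lemma 3, with probability tending to one, its $i$th leverage is at most $2/n$ times the squared norm of the $i$th row of its design matrix. The largest of these squared norms is $O_p(sd_n+\log n)$. The model is therefore admissible with probability tending to one. Hence $\rho^2(\mu)=O_p(\Delta_n^{\rm det})=o_p(\sqrt n)$ along every sequence in $\mathcal F_n$, and Corollary 2 applies. ∎

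**Proof of Theorem 5(b).** Suppose $\Delta_n^{\rm det}\ge c_0\sqrt n$ along a subsequence. Take the prior of Lemma 4 with a small enough $\eta>0$. By Theorem 3, applied with $\eta/2$, the mean of $\chi_n$ under the mixture is bounded away from zero. By Cauchy–Schwarz, however, that mean is at most
$$(\mathbb E_{\mathcal L_0}\bar\Lambda_n^2\cdot\mathbb E_{\mathcal L_0}\chi_n)^{1/2}\to0 .$$
This is a contradiction. ∎

**Proof of Theorem 5(c).** Now $c_0$ can be arbitrarily large, so Lemma 4 applies with $\eta=h$. Put
$$H_n=\frac{\|X+Y\|^2-2n}{\sqrt{8n}},\qquad \nu=\sqrt2\,h,\qquad g(t)=e^{\nu t-\nu^2/2}.$$
The statistic $H_n$ tends to $N(0,1)$ under $\mathcal L_0$ and to $N(\nu,1)$ under the mixture. Let $g_B=\min(g,B)$ and $H\sim N(0,1)$. Since $\mathbb E_{\mathcal L_0}\bar\Lambda_n^2\to e^{\nu^2}=\mathbb Eg(H)^2$, expanding the square gives
$$\mathbb E_{\mathcal L_0}\{\bar\Lambda_n-g_B(H_n)\}^2\to\mathbb E\{g(H)-g_B(H)\}^2 .$$
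The right side vanishes as $B\to\infty$, so $\bar\Lambda_n=g(H_n)+o_p(1)$ under $\mathcal L_0$.

The law $\mathcal Q_h$ differs from $\mathcal L_0$ only in that each $(X_i+Y_i)/\sqrt2$ has variance $1+2h/\sqrt n$. Its likelihood ratio $\Lambda_n'$ is therefore also $g(H_n)+o_p(1)$. As $\bar\Lambda_n$ is uniformly integrable, $\mathbb E_{\mathcal L_0}(\bar\Lambda_n-\Lambda_n')_+\to0$. So $\mathcal Q_h$ is within $o(1)$ in total variation of a mixture of null laws. ∎

**Proof of Theorem 5(d).** Let $d^*=d$ in the group-sparse model and $d^*=\lfloor n^{1/(2r+1)}\rfloor$ in the additive model. We must show that $s\log p$ and $sd^*$ are both $o(\sqrt n)$.

Under $\mathcal L_0$, Proposition 1 gives $T_n=G_n+(1+o_p(1))\|b\|^2/\sqrt n+o_p(1)$, with $b$ independent of $G_n$. Validity forces $\|b\|^2=o_p(\sqrt n)$. By contiguity the test has power tending to $1-\Phi(z-h)$ against $\mathcal L(0,0,h)$. Part (b) now gives $s\log p=o(\sqrt n)$.

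Suppose $sd^*\ge c_0\sqrt n$ along a subsequence. Choose $s'\le s$ and $d'\le d^*$ such that $D=s'd'$ lies in $[c_0\sqrt n,2c_0\sqrt n+1]$. Form $J=\lfloor p/s'\rfloor$ disjoint sets of $s'$ blocks, using the first $d'$ features of each block. We check the three assumptions of Theorem 4.

1. The bound $\mathbb P(\chi^2_k>2k+3t)\le e^{-t}$ shows that, with probability tending to one, every block of $\theta$ has squared norm at most $\tau^2(2d'+6\log n)/n$. This is eventually at most one. In the additive model it remains so after multiplication by $(d')^{2r}$, since $(d')^{2r+1}\le n$.

2. This follows from Lemma 3.

3. The projections $\Pi_j$ are i.i.d., and $\mathbb E\Pi_1$ commutes with all permutation matrices. Its eigenvalue on $\mathbf 1^\perp$ is therefore at most $D/(n-1)$. The features are centered with unit variance, so $\mathbb E\|\Psi_1^\top\mathbf 1\|^2=nD$. By Lemma 3, the eigenvalue on $\mathbf 1$ satisfies
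$$\mathbb E\|\Pi_1\mathbf 1\|^2/n\le2D/n+2De^{-cn/D}=O(D/n).$$
Inequality (6) below gives $\mathbb E\|J^{-1}\sum_j\Pi_j\|_{\rm op}\le CD/n+(\log n)/J=O(D/n)$.

Theorem 4 now contradicts validity. ∎

**Proof of Proposition 2.** We adapt the usual analysis of forward selection (Das and Kempe, 2011). The hypothesis gives $(Rs)^2d_n\log p=o(n)$. By Lemma 3 and a union bound, with probability tending to one every set of at most $Rs$ blocks has a normalized Gram matrix with eigenvalues in $[1/2,2]$. We work on this event.

For a set $S$ of blocks, let $P_S$ be the projection onto its features and $a_S=\|(I-P_S)\mu_x\|$. For $U$ disjoint from $S$, with $|U|=s$ and $|S\cup U|\le Rs$, put
$$B_{S,U}=\sum_{j\in U}(P_{S\cup\{j\}}-P_S).$$
At the current set $S$, the greedy rule chooses the $\hat U$ maximizing $X^\top B_{S,U}X$.

Let $W_j$ be the features of block $j$ with $S$ projected out, and let $W$ collect these over $j\in U$. The matrices $W_j^\top W_j/n$ and $W^\top W/n$ are Schur complements, so their eigenvalues lie in $[1/2,2]$. Thus $B_{S,U}$ and $P_{S\cup U}-P_S$ are each within a factor 2 of $WW^\top/n$ in the semidefinite order. Hence
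$$\tfrac14(P_{S\cup U}-P_S)\preceq B_{S,U}\preceq4(P_{S\cup U}-P_S),\qquad\mathrm{tr}\,B_{S,U}=sd_n.$$

Apply Lemma 2 to the at most $Rp^{Rs}$ pairs $(S,U)$ with $|S|$ a multiple of $s$, using $L=2Rs\log p$. Put $w=\sqrt{Rsd_nL}+L=O(R\Delta_n^{\rm det})$. With probability tending to one, all such pairs satisfy
$$|X^\top B_{S,U}X-sd_n-\mu_x^\top B_{S,U}\mu_x|\le\tfrac12\mu_x^\top B_{S,U}\mu_x+Cw .$$
Comparing $\hat U$ with a set $U\supseteq S_*\setminus S$ gives
$$6(a_S^2-a_{S\cup\hat U}^2)\ge\tfrac18(a_S^2-a_*^2)-2Cw .$$
Each round therefore satisfies $a_{S\cup\hat U}^2-a_*^2\le\frac{47}{48}(a_S^2-a_*^2)+Cw/3$. After $R$ rounds, (5) and $\mathbb E\|\mu_x\|^2\le ns\le n^2$ give
$$a_x^2\le a_*^2+(47/48)^R\|\mu_x\|^2+16Cw=O_p(R\Delta_n^{\rm det})=o_p(\sqrt n).$$
The same holds for $Y$. Apply Theorem 1 to the sets of $Rs$ blocks, with the same weight $L$. ∎

### C.2 Auxiliary lemmas

We use the matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1). Let $A$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$. Then
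$$\mathbb E\|A\|_{\rm op}\le(e-1)\|\mathbb EA\|_{\rm op}+B\log k.\tag{6}$$
If $\mathbb EA=I$, the eigenvalues of $A$ lie in $[1/2,2]$ outside probability $2ke^{-1/(8B)}$.

**Lemma 3.** *In either model, let $\Psi$ contain the first $t$ features of each block in a fixed set, for a total of $D=o(n)$ columns. For large $n$, the eigenvalues of $\Psi^\top\Psi/n$ lie in $[1/2,2]$ outside probability $2De^{-cn/D}$.*

*Proof.* In the additive model the rows are isotropic with squared norm at most $CD$, so the matrix Chernoff bound applies. In the Gaussian model, the singular values of $\Psi$ lie within $\sqrt D+u$ of $\sqrt n$ outside probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $u=\sqrt n/5$. ∎

The last lemma is a second moment calculation of the kind used by Ingster et al. (2010).

**Lemma 4.** *Suppose $\Delta_n^{\rm det}\ge c_0\sqrt n$, and let $0<\eta\le c'c_0$, where $c'>0$ depends only on $c_*$ and $r$. For large $n$ there is a prior on $\mathcal F_n$ such that:*

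- *$\|\mu\|^2/\sqrt n\to\eta$ in probability, uniformly over its support;*
- *the likelihood ratio $\bar\Lambda_n$ of the mixture of the laws $\mathcal L_\mu$ to $\mathcal L_0$ satisfies $\mathbb E_{\mathcal L_0}\bar\Lambda_n^2\to e^{2\eta^2}$.*

*Proof.* Put $s'=\min(s,\lfloor\sqrt n\rfloor)$. For large $n$, one of two cases holds:

- Case A: $s'\log p\ge c_0\sqrt n/2$. Set $d'=1$.
- Case B: Case A fails and $s'\sqrt{d_n\log p}\ge c_0\sqrt n/2$. Set $d'=d_n$.

Form $s'$ disjoint sets of $q=\lfloor p/s'\rfloor$ blocks, and pick one block uniformly from each. Give the first $d'$ features of every chosen block independent uniform coefficients $\pm v$, where $s'd'v^2=\eta/\sqrt n$.

*The prior lies in $\mathcal F_n$.* This is immediate except in Case B of the additive model. There $\log p\le n^2$, so $d_n^{4r+1}\log p\le Cn^2$, and
$$\sum_{k\le d_n}k^{2r}v^2\le\frac{\eta\,d_n^{2r}}{s'\sqrt n}\le\frac{2\eta}{c_0}\Big(\frac{d_n^{4r+1}\log p}{n^2}\Big)^{1/2}\le1 .$$

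*The norm.* For each draw from the prior, $\mu(Z_1)$ is centered with variance $\eta/\sqrt n$. It is Gaussian, or a sum of $s'$ independent centered terms bounded by $Cv\sqrt{d'}$. Its squared sub-Gaussian norm is thus $O(n^{-1/2})$, and Chebyshev's inequality gives $\|\mu\|^2=\eta\sqrt n+O_p(1)$.

*The second moment.* Let $\mu,\mu'$ be independent draws with coefficients $\theta,\theta'$, and put $W=2\mu(Z_1)\mu'(Z_1)$. Integrating out the Gaussian noise gives
$$\mathbb E_{\mathcal L_0}\bar\Lambda_n^2=\mathbb E_{\theta,\theta'}\big[(\mathbb E_Ze^W)^n\big].$$
The variable $W$ has sub-exponential norm $O(n^{-1/2})$. Hence, uniformly in $\theta,\theta'$,
$$\mathbb E_Ze^W=1+2\langle\theta,\theta'\rangle+\tfrac12\mathbb E_ZW^2+O(n^{-3/2}),\qquad\mathbb E_ZW^2=O(1/n).$$
If the two draws share no block, then $\mu(Z_1)$ and $\mu'(Z_1)$ are independent, $\mathbb E_ZW^2=4\eta^2/n$, and $(\mathbb E_Ze^W)^n\to e^{2\eta^2}$. This event has probability $(1-1/q)^{s'}\to1$.

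In general $(\mathbb E_Ze^W)^n\le Ce^{2n\langle\theta,\theta'\rangle}$. With $\Gamma=\cosh(2nv^2)^{d'}$, draws that share a block therefore contribute at most
$$C\big\{(1+(\Gamma-1)/q)^{s'}-(1-1/q)^{s'}\big\}.\tag{7}$$
In Case A, $\log\Gamma\le2nv^2\le(4\eta/c_0)\log p$. In Case B, $\log\Gamma\le2d'n^2v^4\le8(\eta/c_0)^2\log p$. For small enough $c'$, both bounds give $\Gamma\le p^{c_*/2}$. Then $s'\Gamma/q\le2n\Gamma/p\le2p^{-c_*/2}\to0$, so (7) vanishes. ∎
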